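\documentclass{article}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref,cite}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cost}{cost}
\newcommand{\one}{\mathds{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\Gmm}{G_{\max\min}}
\newcommand{\reg}[1]{\|#1\|_{\mathrm{reg}}}

\newtheorem{dfn}{Definition}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Adversarial guesswork of many secrets:\\
the exact exponent for nearly orthogonal pure states,\\
and near-maximal non-additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The adversarial guessing exponent of a classical-quantum channel is the
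  growth rate of the number of queries needed to guess $n$ inputs from the
  $n$ outputs, under the least favorable prior. For commuting states it is
  the logarithm of the spectral radius of the matrix of pairwise
  fidelities. We prove the same formula for any number of pure states whose
  Gram matrix is within $1/64$ of the identity in operator norm. The formula
  is correct to one bit if the distance is at most $1/2$. For arbitrary
  linearly independent pure states, it is correct up to a factor that
  depends only on the condition number. These results extend to maximally
  mixed states on isoclinic subspaces. As an application, for any
  $0<\varepsilon<1$ and infinitely many $M$ we construct a covariant
  mixed-state channel with $M$ inputs for which one secret takes at least
  $M^{1-\varepsilon}$ queries on average, while $n$ secrets together take at
  most $M+C_\varepsilon e^{\varepsilon n}$. With local operations and
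  classical communication they take at least $M^{(1-\varepsilon)n}$.
\end{abstract}

\section{Introduction}

Consider the following game~\cite{Mas94,Ari96}. Alice draws a secret $m$
from an alphabet of $M$ letters. Bob receives a quantum state $\bs(m)$,
measures it, and then names candidates one by one until he names $m$. The
least achievable mean number of queries is the guesswork with quantum side
information~\cite{CCWF15,HKDW22,DBK22,DBK21,Dal23}. In the adversarial
version, due to Avirmed, Niinomi, and Dall'Arno~\cite{AND23}, Alice also
selects the prior, so as to make Bob's task as hard as possible. Those
authors solved the highly symmetric qubit channels and left open the
symmetric channels of arbitrary dimension.

Now let Alice hold $n$ secrets, for instance the parts of a long key. Bob
receives $\bs(m_1)\otimes\dots\otimes\bs(m_n)$, and a query succeeds only if
the whole string is right. The cost of this search is governed by its
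exponential growth rate in $n$, the guessing exponent. If the states
commute, Ar\i kan's theorem~\cite{Ari96} gives the exponent for each i.i.d.\
prior. Under Alice's best prior it equals $\ln\|F\|$, where $F$ is the
$M\times M$ matrix of fidelities between the states, and Bob attains it by
measuring each output separately.

What if the states do not commute? For an i.i.d.\ prior, Hanson, Katariya,
Datta, and Wilde~\cite[Eq.~(77)]{HKDW22} placed the exponent between two
conditional R\'enyi entropies of order $1/2$. The lower one is the
sandwiched entropy, and the upper one is what Bob obtains from separate
measurements. There are reasons to expect joint measurements to matter. They
can exclude product states that separate measurements cannot~\cite{PBR12}.
Moreover, a result of Yue and Chitambar~\cite{YC18} on the coherence number
implies that $n$ bits, each encoded in one of two pure states of overlap at
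most $2^{1/n}-1$, can be narrowed down to two candidate strings. In that
example, however, separate measurements already attain the adversarial
exponent.

After fixing the notation in Section~\ref{sec:formalization}, we show in
Section~\ref{sec:arbitrary} that the classical formula $\ln\|F\|$ survives
for a class of non-commuting channels of any size
(Theorem~\ref{thm:exponent}). For pure states with Gram matrix $\Gamma$, it
is exact if $\|\Gamma-\one\|\le1/64$ and correct to one bit if
$\|\Gamma-\one\|\le1/2$. For any invertible $\Gamma$, it is correct up to a
factor depending only on the condition number. The same holds for maximally
mixed states on isoclinic subspaces. The measurements come from writing
$\Gamma^{\otimes n}$ as a sum of squares of low degree and of terms that act
on a single output (Lemmas~\ref{lmm:pairing}--\ref{lmm:powers}). For
transitively covariant channels in the exact regime, this gives the exponent
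in closed form in any dimension (Corollary~\ref{cor:covariant}).

In Section~\ref{sec:covariant} we show that these measurements can beat
separate ones by almost the largest conceivable margin
(Theorem~\ref{thm:collapse}). We construct covariant mixed-state channels
for which the upper bound of Ref.~\cite{HKDW22} is at least
$(1-\varepsilon)\ln M$, while the true exponent is at most $\varepsilon$.
For these channels one secret costs at least $M^{1-\varepsilon}$ queries,
yet about $\varepsilon^{-1}\ln M$ independent secrets together cost at most
$2M$. Section~\ref{sec:conclusion} lists what remains open.

\section{Formalization}
\label{sec:formalization}

Logarithms are natural unless a base is shown, $\|\cdot\|$ is the operator
norm, and measurements have finitely many outcomes. Basic facts of quantum
information theory can be found in Ref.~\cite{Wil17}.

Let $\cM$ be a set of $M$ elements and $\cH$ a finite-dimensional Hilbert
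space. A classical-quantum (c-q) channel $\bs$ assigns a state $\bs(m)$ on
$\cH$ to each $m\in\cM$. A strategy for Bob is a measurement $\bp$ whose
outcomes are bijections $\mathbf{n}:\{1,\dots,M\}\to\cM$. Following
Ref.~\cite{AND23}, with the number of queries as the cost, we set
\begin{align*}
  G_{\min}(p,\bs) &:= \min_{\bp}\sum_{\mathbf{n}}\sum_{t=1}^M
  t\,p(\mathbf{n}(t))\Tr[\bs(\mathbf{n}(t))\bp(\mathbf{n})],\\
  \Gmm(\bs) &:= \max_p G_{\min}(p,\bs),
\end{align*}
where $p$ is a probability distribution on $\cM$. The channel
$\bs^{\otimes n}$ maps $(m_1,\dots,m_n)$ to $\bigotimes_i\bs(m_i)$. The
\emph{adversarial guessing exponent} is
\begin{align*}
  E(\bs):=\limsup_{n\to\infty}\frac1n\ln\Gmm(\bs^{\otimes n}).
\end{align*}
Here Alice is allowed to correlate the $n$ secrets.

For any measurement $\Pi=(\Pi_y)_y$ let
\begin{align*}
  \Phi(p,\bs,\Pi):=\sum_y\Big(\sum_m\sqrt{p(m)\Tr[\bs(m)\Pi_y]}\Big)^2,
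\end{align*}
and let $\Phi(p,\bs)$ be its infimum over $\Pi$. Ar\i kan~\cite{Ari96} showed
that, given the outcome of $\Pi$, the best order of queries has mean cost
between $\Phi(p,\bs,\Pi)/(1+\ln M)$ and $\Phi(p,\bs,\Pi)$.
Hence~\cite[Eqs.~(59)--(60)]{HKDW22}
\begin{align}
  \label{eq:arikan}
  \frac{\Phi(p,\bs)}{1+\ln M}\le G_{\min}(p,\bs)\le\Phi(p,\bs).
\end{align}
The upper bound of Ref.~\cite{HKDW22} on the exponent is $\ln\Phi(p,\bs)$.
We write $\Phi(\bs)$ when $p$ is uniform.

The \emph{fidelity matrix} of $\bs$ is
$F_{mm'}:=\|\sqrt{\bs(m)}\sqrt{\bs(m')}\|_1$. Let $\cK_m$ be the support of
$\bs(m)$, let $\cK:=\bigoplus_m\cK_m$ be the external orthogonal sum, and let
$V:\cK\to\cH$ act as the inclusion on each summand. The \emph{Gram operator}
is $\Gamma:=V^\dagger V$. Its diagonal blocks are identities, and it is
invertible exactly when the supports are linearly independent. In that case
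$\kappa:=\|\Gamma\|\|\Gamma^{-1}\|$ is its condition number. The Gram
operator of $\bs^{\otimes n}$ is $\Gamma^{\otimes n}$, with blocks indexed
by $\cM^n$.

We denote by $Q_m$ the projector onto the $m$-th summand of $\cK$, and by
$X_{mm'}$ the blocks of an operator $X$ on $\cK$. The \emph{regular norm}
$\reg{X}$ is the operator norm of the $M\times M$ matrix with entries
$\|X_{mm'}\|$. The operator norm is monotone on matrices with non-negative
entries. Therefore $\reg{\cdot}$ is a submultiplicative norm, with
$\|X\|\le\reg{X}$ and $\reg{X\otimes\one}=\reg{X}$. We set
\begin{align*}
  \Lambda:=\reg{\Gamma}=1+\reg{\Gamma-\one},
\end{align*}
where the equality follows from the Perron--Frobenius theorem.

We call $\bs$ \emph{isoclinic} if its states are normalized projectors of
equal rank and each block $\Gamma_{mm'}$ is a multiple, possibly zero, of a
unitary. Every pure-state channel is isoclinic. For isoclinic channels
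$F_{mm'}=\|\Gamma_{mm'}\|$, so that $\Lambda=\|F\|$.

\section{Main results}

\subsection{The exponent in arbitrary dimension}
\label{sec:arbitrary}

We begin with Alice's side of the game, which is a direct consequence of
Eq.~\eqref{eq:arikan}.

\begin{lmm}[Converse]
  \label{lmm:converse}
  For any c-q channel $\bs$, let $\sqrt{p_*}$ be a non-negative unit
  eigenvector of $F$ with eigenvalue $\|F\|$. For any $n\ge1$,
  \begin{align*}
    \Gmm(\bs^{\otimes n})\ge G_{\min}(p_*^{\otimes n},\bs^{\otimes n})
    \ge\frac{\|F\|^n}{1+n\ln M}.
  \end{align*}
\end{lmm}

\begin{proof}
  A measurement cannot decrease the fidelity. Expanding the square
  therefore gives $\Phi(p,\bs,\Pi)\ge\sum_{m,m'}\sqrt{p(m)p(m')}F_{mm'}$.
  Apply this to $\bs^{\otimes n}$, whose fidelity matrix is $F^{\otimes n}$,
  and use Eq.~\eqref{eq:arikan}.
\end{proof}

On Bob's side we use the familiar correspondence between measurements and
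decompositions of the Gram operator (see, e.g., Ref.~\cite{DGL26}). The cost
below is a block version, taken in the worst case over priors, of the
$\ell^1$ cost of rank-one decompositions studied in
Refs.~\cite{BORWZ20,BMS24}.

\begin{dfn}[Cost]
  For any operator $Z\ge0$ on $\cK$, let
  \begin{align*}
    \cost(Z):=\inf\Big\|\sum_y w_yw_y^T\Big\|,\qquad
    w_y(m):=\|(Z_y)_{mm}\|^{1/2},
  \end{align*}
  where the infimum is over finite decompositions $Z=\sum_yZ_y$ with
  $Z_y\ge0$. The same definition applies on $\cK^{\otimes n}$.
\end{dfn}

\begin{lmm}[Decompositions]
  \label{lmm:cost}
  The cost is subadditive, positively homogeneous, and invariant under
  permutations of tensor factors. For any $Z,Z'\ge0$ and any Hermitian $X$,
  \begin{align*}
    \cost(Z\otimes Z')\le\cost(Z)\cost(Z'),\qquad
    \cost(X^2)\le\reg{X}^2.
  \end{align*}
  In particular $\cost(\one)\le1$. If $Z$ acts on $\cK$, then
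  $\cost(Z)\le M\|Z\|$. Finally, if $\Gamma$ is invertible, then
  \begin{align}
    \label{eq:achieve}
    \Gmm(\bs^{\otimes n})\le\cost(\Gamma^{\otimes n}).
  \end{align}
\end{lmm}

\begin{proof}
  Decompositions can be joined, rescaled, permuted, and tensored, which
  gives the first claims. The decomposition $X^2=\sum_yXQ_yX$ has
  $w_y(m)=\|X_{my}\|$, which gives $\cost(X^2)\le\reg{X}^2$. The
  decomposition with a single term gives
  $\cost(Z)\le\sum_m\|Z_{mm}\|\le M\|Z\|$.

  It suffices to prove Eq.~\eqref{eq:achieve} for $n=1$. Given
  $\Gamma=\sum_yZ_y$, let $\Pi_y:=V\Gamma^{-1}Z_y\Gamma^{-1}V^\dagger$.
  These operators sum to the projector onto the range of $V$, so they form a
  measurement once an outcome that never occurs is added. Since
  $V^\dagger\Pi_yV=Z_y$, we have $\Tr[\bs(m)\Pi_y]\le w_y(m)^2$. Thus
  $\Phi(p,\bs,\Pi)\le\sum_y(w_y^T\sqrt p)^2\le\|\sum_yw_yw_y^T\|$ for every
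  $p$, and Eq.~\eqref{eq:arikan} applies.
\end{proof}

The square-root measurement corresponds to $\Gamma=(\Gamma^{1/2})^2$. It can
be expensive, because $\Gamma^{1/2}$ involves all the powers of
$\Gamma-\one$, whose regular norms may grow quickly. With two outputs, a
square of degree one is enough to remove the term that couples them. The next
lemma iterates this observation. From here on, $X_i$ denotes the operator $X$
acting on the $i$-th tensor factor.

\begin{lmm}[Pairing]
  \label{lmm:pairing}
  For any Hermitian $X$ on $\cK$ with $\|X\|\le1/2$,
  \begin{align*}
    \lim_{n\to\infty}\cost\big((\one+X)^{\otimes n}\big)^{1/n}
    \le1+2\reg{X}.
  \end{align*}
\end{lmm}

\begin{proof}
  By Lemma~\ref{lmm:cost} and Fekete's lemma, the limit
  $\chi(Z):=\lim_n\cost(Z^{\otimes n})^{1/n}$ exists and is at most
  $\cost(Z)$. It is homogeneous, and it satisfies
  $\chi(Z\otimes Z)=\chi(Z)^2$ and
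  $\chi(Z\otimes\one)=\chi(\one\otimes Z)\le\chi(Z)$. It is also
  subadditive, because
  \begin{align*}
    \cost\big((Z+Z')^{\otimes n}\big)\le\sum_j\binom nj
    \cost(Z^{\otimes j})\cost(Z'^{\otimes(n-j)}).
  \end{align*}

  Let $\theta$ be the supremum of $\chi(\one+X)/(1+2\reg{X})$ over all $X$ as
  in the statement. It is finite, being at most $3M/2$. We use the identity
  \begin{align*}
    (\one+X)^{\otimes2}=\tfrac12(\one+X_1+X_2)^2
    +\tfrac14(\one-2X_1^2)+\tfrac14(\one-2X_2^2).
  \end{align*}
  Let $a:=\reg{X}$. The operator $-2X^2$ again has norm at most $1/2$, and
  its regular norm is at most $2a^2$. Hence
  \begin{align*}
    \chi(\one+X)^2\le\frac{(1+2a)^2}2+\theta\,\frac{1+4a^2}2
    \le\frac{1+\theta}2(1+2a)^2.
  \end{align*}
  It follows that $\theta^2\le(1+\theta)/2$, so $\theta\le1$.
\end{proof}

To remove the factor $2$, and to obtain bounds at finite $n$, we treat many
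outputs at once. For a real power series $h=\sum_\alpha h_\alpha x^\alpha$ in
$x_1,\dots,x_n$ and for $s>0$, let
$|h|_s:=\sum_\alpha|h_\alpha|s^{|\alpha|}$. This norm is submultiplicative.
The next proof adapts the sum-of-squares approach to the inequality of
arithmetic and geometric means, which goes back to Hurwitz~\cite{Hur91}. It
produces positivity certificates of Putinar's type~\cite{Put93} on a cube.

\begin{lmm}[Polynomials]
  \label{lmm:polynomials}
  For any $0<c\le a$, any Hermitian $X$ on $\cK$ with $\|X\|\le c$ and
  $\reg{X}\le a$, and any real polynomial $h$ in $n$ variables, the operator
  $|h|_c\one+h(X_1,\dots,X_n)$ is positive semidefinite, and its cost is at
  most
  \begin{align*}
    M|h|_c+\frac{4na}c|h|_a.
  \end{align*}
\end{lmm}

\begin{proof}
  We evaluate monomials at the commuting Hermitian contractions $X_i/c$,
  whose regular norms are at most $b:=a/c\ge1$. Fix $\ell\ge0$. For monomials
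  $v,v'$ of degree at most $\ell$,
  \begin{align*}
    \one\pm vv'=\tfrac12(v\pm v')^2+\tfrac12(\one-v^2)+\tfrac12(\one-v'^2).
  \end{align*}
  All three terms are positive semidefinite, so Lemma~\ref{lmm:cost} gives
  \begin{align}
    \label{eq:halving}
    \cost(\one\pm vv')\le2b^{2\ell}
    +\tfrac12\cost(\one-v^2)+\tfrac12\cost(\one-v'^2).
  \end{align}

  For a non-constant monomial $u$, let $s(u)$ be the number of distinct
  variables in $u$ minus one, and let $s(1):=0$. If $s(u)=0$, then
  $\one-u^2$ is a contraction acting on one tensor factor, so its cost is at
  most $M$. There are finitely many monomials of degree at most $\ell$.
  Hence there is a least $\theta\ge0$ such that all of them satisfy
  \begin{align*}
    \cost(\one-u^2)\le M+\theta s(u).
  \end{align*}
  If $s(u)\ge1$, list the factors of $u^2$ in order of their index and cut
  the list in the middle. This gives $u^2=vv'$, where $v$ and $v'$ have the
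  same degree as $u$ and share at most one variable. Thus
  $s(v)+s(v')\le s(u)$, and Eq.~\eqref{eq:halving} yields
  \begin{align*}
    \cost(\one-u^2)\le M+(2b^{2\ell}+\theta/2)s(u).
  \end{align*}
  By minimality $\theta\le2b^{2\ell}+\theta/2$, that is,
  $\theta\le4b^{2\ell}$.

  Any monomial $w$ of degree $k$ is a product of two monomials of degree at
  most $\ell=\lceil k/2\rceil$. Using Eq.~\eqref{eq:halving} once more,
  \begin{align*}
    \cost(\one\pm w)\le2b^{2\ell}+M+4(n-1)b^{2\ell}\le M+4nb^{k+1}.
  \end{align*}
  Take $w=x^\alpha$ with the sign of $h_\alpha$, multiply by
  $|h_\alpha|c^{|\alpha|}$, and sum over $\alpha$.
\end{proof}

Lemma~\ref{lmm:polynomials} cannot be applied directly to
$\prod_i(1+x_i)$, whose constant term is too small when $n$ is large. We
first absorb the terms of low degree into a single square.

\begin{lmm}[Tensor powers]
  \label{lmm:powers}
  Let $0<c<r<1\le a$, and let $n\ge1$ and $N\ge0$ be integers with
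  $4(c/r)^{N+1}\le(1-r)^{2n}$. For any Hermitian $X$ on $\cK$ with
  $\|X\|\le c$ and $\reg{X}\le a$,
  \begin{align*}
    \cost\big((\one+X)^{\otimes n}\big)\le M+\frac{5na}c
    \left[(1+a)^n+\frac4{(1-r)^n}\Big(\frac ar\Big)^{2N}\right].
  \end{align*}
\end{lmm}

\begin{proof}
  Let $f:=\prod_i(1+x_i)$ and $\eta:=(1-r)^n$. We work in the Banach algebra
  of real power series with the norm $|\cdot|_r$. There $|\eta/f|_r=1$ and
  \begin{align*}
    |\sqrt f|_r=\big(2-\sqrt{1-r}\big)^n\le\eta^{-1/2}.
  \end{align*}
  Since $\sum_{j\ge0}|\binom{1/2}j|=2$, the series
  \begin{align*}
    g:=\sqrt f\,\sum_{j\ge0}\binom{1/2}j\Big(-\frac\eta f\Big)^j
  \end{align*}
  converges absolutely. It satisfies $g^2=f-\eta$ and
  $|g|_r\le2\eta^{-1/2}$.

  Let $g_N$ be the part of $g$ of total degree at most $N$. Since $a\ge r$,
  \begin{align}
    \label{eq:truncation}
    |g_N|_a^2\le(a/r)^{2N}|g|_r^2\le4\eta^{-1}(a/r)^{2N}.
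  \end{align}
  The remainder $h:=f-\eta-g_N^2$ is a polynomial. It equals
  $2g_N(g-g_N)+(g-g_N)^2$, so it has no terms of degree at most $N$.
  Moreover $|h|_r\le|g|_r^2$, because $|g|_r=|g_N|_r+|g-g_N|_r$. Therefore
  \begin{align*}
    |h|_c\le(c/r)^{N+1}\,4\eta^{-1}\le\eta,\qquad
    |h|_a\le(1+a)^n+|g_N|_a^2.
  \end{align*}
  Now evaluate at $X_1,\dots,X_n$ the identity
  \begin{align*}
    f=g_N^2+\big(|h|_c+h\big)+\big(\eta-|h|_c\big).
  \end{align*}
  By Lemmas~\ref{lmm:cost} and~\ref{lmm:polynomials}, the three terms are
  positive semidefinite, and their costs add up to at most
  \begin{align*}
    |g_N|_a^2+M|h|_c+\frac{4na}c|h|_a+\eta-|h|_c
    \le M\eta+\frac{5na}c\big[(1+a)^n+|g_N|_a^2\big].
  \end{align*}
  The claim follows from Eq.~\eqref{eq:truncation} and $\eta\le1$.
\end{proof}

We can now compare the two sides of the game.

\begin{thm}[Guessing exponent]
  \label{thm:exponent}
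  Let $\bs$ be an isoclinic c-q channel, for instance a pure-state channel,
  whose Gram operator $\Gamma$ is invertible.
  \begin{enumerate}
  \item[(a)] If $\|\Gamma-\one\|\le1/64$ or $\|F\|\le2$, then
    $E(\bs)=\ln\|F\|$. More precisely, for any $n\ge1$,
    \begin{align*}
      \frac{\|F\|^n}{1+n\ln M}\le\Gmm(\bs^{\otimes n})
      \le M+2^{19}n\|F\|^{n+3}.
    \end{align*}
  \item[(b)] If $\|\Gamma-\one\|\le1/2$, then
    $\ln\|F\|\le E(\bs)\le\ln(2\|F\|-1)$.
  \item[(c)] In every case,
    $\ln\|F\|\le E(\bs)\le20\,\kappa\ln(2\kappa)\ln\|F\|$.
  \end{enumerate}
  With $\Lambda$ in place of $\|F\|$, the upper bounds hold for any c-q
  channel with invertible $\Gamma$.
\end{thm}

\begin{proof}
  The lower bounds are Lemma~\ref{lmm:converse}. By
  Eq.~\eqref{eq:achieve}, it remains to bound $\cost(\Gamma^{\otimes n})$ in
  terms of $\Lambda$. Part (b) is Lemma~\ref{lmm:pairing} with
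  $X=\Gamma-\one$.

  Suppose that $\Lambda\le2$. Here we use the known splitting of a diagonally
  dominant matrix into $2\times2$ pieces~\cite{BCPT05,YC18,DGL26}. Let
  $\omega_{mm'}:=\|\Gamma_{mm'}\|$. Taking a Perron vector on each connected
  component, we find $u$ with positive entries such that
  $\sum_{m'\ne m}\omega_{mm'}u_{m'}\le u_m$ for all $m$. For each pair
  $\{m,m'\}$, consider the positive semidefinite operator
  \begin{align*}
    \begin{pmatrix}
      \omega_{mm'}\frac{u_{m'}}{u_m}\one&\Gamma_{mm'}\\
      \Gamma_{m'm}&\omega_{mm'}\frac{u_m}{u_{m'}}\one
    \end{pmatrix}
  \end{align*}
  on $\cK_m\oplus\cK_{m'}$. Together with non-negative multiples of the
  $Q_m$, these operators sum to $\Gamma$. For this decomposition
  $\sum_yw_yw_y^T=(\omega_{mm'})$. Hence $\cost(\Gamma)\le\Lambda$ and
  $\cost(\Gamma^{\otimes n})\le\Lambda^n$, which implies (a) and (c). From
  now on $\Lambda>2$.

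  For (a), apply Lemma~\ref{lmm:powers} with
  \begin{align*}
    X=\Gamma-\one,\quad a=\Lambda-1,\quad c=\tfrac1{64},\quad
    r=\tfrac1{16},\quad N=\lceil n/10\rceil.
  \end{align*}
  Its hypothesis holds because $4^{-1/10}<0.871<(15/16)^2$. Since
  $\frac{16}{15}16^{1/5}<2$ and $2a^{1/5}\le2\sqrt a\le\Lambda$, we have
  \begin{align*}
    \frac4{(1-r)^n}\Big(\frac ar\Big)^{2N}
    \le4(16a)^2\Big(\frac{16}{15}(16a)^{1/5}\Big)^n\le1024a^2\Lambda^n.
  \end{align*}
  The cost is thus at most
  $M+320na(1+1024a^2)\Lambda^n\le M+2^{19}n\Lambda^{n+3}$.

  For (c), note that $\kappa>1$, and let $\lambda:=\|\Gamma\|\in[1,\Lambda]$.
  Write $\Gamma=\lambda(\one+X)$. Then $\|X\|\le1-1/\kappa$ and
  $\reg{X}\le1-1/\lambda+(\Lambda-1)/\lambda\le\Lambda$. Apply
  Lemma~\ref{lmm:powers} with
  \begin{align*}
    a=\Lambda,\quad c=1-\frac1\kappa,\quad r=1-\frac1{2\kappa},\quad
    N=\lceil4n\kappa\ln(2\kappa)+3\kappa\rceil.
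  \end{align*}
  Its hypothesis holds because $c/r\le r\le e^{-1/(2\kappa)}$ and
  $e^{3/2}>4$. Both $a/r$ and $1+a$ are at most $2\Lambda$, so
  \begin{align*}
    E(\bs)\le\ln\Lambda+\ln(2\kappa)+8\kappa\ln(2\kappa)\ln(2\Lambda).
  \end{align*}
  Both $\ln\Lambda$ and $\kappa\ln(2\kappa)$ exceed $\ln2$. The three terms
  are therefore at most $2$, $2$, and $16$ times
  $\kappa\ln(2\kappa)\ln\Lambda$, respectively.
\end{proof}

The condition $\|\Gamma-\one\|\le1/64$ does not bound the exponent. For
example, let $W$ be a symmetric conference matrix of order $M$. Pure states
with Gram matrix $\one+W/(64\sqrt{M-1})$ satisfy the condition, and their
exponent is $\ln(1+\sqrt{M-1}/64)$.

Some condition is needed in part (a). For the uniform prior,
$\ln\Phi(p,\bs,\Pi)$ is at least the conditional Shannon entropy of the
secret given the outcome. The minimum of that entropy over measurements is
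additive on product ensembles, because the accessible information
is~\cite{DLT02}. This minimum is thus a lower bound on $E(\bs)$. For the
tetrahedral qubit channel, every posterior has collision probability at most
$1/3$, so the minimum is at least $\ln3$. On the other hand
$\|F\|=1+\sqrt3<3$. The minimum entropy and $\|F\|$ are both continuous in
the states. Hence $E(\bs)>\ln\|F\|$ for four linearly independent pure states
close enough to the tetrahedral ones.

Under a transitive symmetry, the formula becomes a single sum.

\begin{cor}[Transitive channels]
  \label{cor:covariant}
  Let $\bs$ be as in Theorem~\ref{thm:exponent}(a), and let it be covariant
  under a group that acts transitively on $\cM$ and by unitaries or
  antiunitaries on $\cH$. For any $m_0\in\cM$,
  \begin{align*}
    E(\bs)=\lim_{n\to\infty}\frac1n\ln G_{\min}(M^{-n},\bs^{\otimes n})
    =\ln\sum_{m\in\cM}F_{m_0m},
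  \end{align*}
  where $M^{-n}$ is the uniform prior.
\end{cor}

\begin{proof}
  All the rows of $F$ have the same sum, which is therefore $\|F\|$. The
  prior $p_*$ of Lemma~\ref{lmm:converse} can thus be taken uniform.
\end{proof}

\subsection{Non-additivity in the covariant case}
\label{sec:covariant}

We now build channels that satisfy Theorem~\ref{thm:exponent}(a) with
$\|F\|$ independent of $M$, and for which one secret is almost as hard to
guess as it is without side information. We rely on two published results.

First, for any prime $D-1\equiv1\pmod4$, there are infinitely many simple
$D$-regular graphs whose second largest adjacency eigenvalue is at most
$2\sqrt{D-1}$~\cite{LPS88}.

Second, take a fixed polynomial with matrix coefficients in independent
$J\times J$ Haar unitaries and their adjoints. As $J\to\infty$, its norm and
its normalized trace converge almost surely to those of the same polynomial
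in the generators of a free group, acting in the left regular
representation~\cite[Theorem~1.4 and Corollary~2.3]{CM14}.

Fix such a $D\ge2^{80}$ and such a graph, with vertex set $\cM$. Set
\begin{gather*}
  t:=\frac{256}{\sqrt D},\qquad R:=\lceil8\log_DM\rceil,\qquad
  \beta:=2\cdot512^R,\\
  \tau:=\frac1{512\beta^2},\qquad
  L:=\left\lfloor\frac{\tau M}{(R+1)\sqrt D}\right\rfloor.
\end{gather*}
Attach to each edge a unitary $U_{mm'}=U_{m'm}^\dagger$ on $\mathbb{C}^J$. On
$\mathbb{C}^{\cM}\otimes\mathbb{C}^J$ define
\begin{align*}
  A_k:=\sum|m_0\rangle\langle m_k|\otimes U_{m_0m_1}\cdots U_{m_{k-1}m_k},
\end{align*}
where the sum is over non-backtracking walks $m_0,\dots,m_k$, and
$A_0:=\one$. Let
\begin{align*}
  \Gamma:=\one+\frac{A_1}{128\sqrt D},\qquad K:=\sum_{k=0}^R(-t)^kA_k.
\end{align*}
Here $Q_m=|m\rangle\langle m|\otimes\one$, and $Q_S:=\sum_{m\in S}Q_m$ for
$S\subseteq\cM$.

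The next lemma says that $K$ is negative on $\Gamma$, but almost positive on
every short list of secrets. The norm estimate and the positive kernel on
trees that we use are due to Haagerup~\cite{Haa79}. Kernels of this
alternating form that are positive only on small sets appear in
Ref.~\cite{CMM09}.

\begin{lmm}[Witness]
  \label{lmm:witness}
  There exist $J$ and unitaries $U_{mm'}$ such that
  \begin{align*}
    \|\Gamma-\one\|\le\tfrac1{64},\qquad\|K\|\le2\beta,\qquad
    \Tr[K\Gamma]\le-\tfrac34MJ,
  \end{align*}
  and $Q_SKQ_S\ge-\frac14\one$ for any $S\subseteq\cM$ with $|S|\le L$.
\end{lmm}

\begin{proof}
  First let the unitaries be the generators of the free group $\mathbb{F}$
  on the edges, acting on $\ell^2(\mathbb{F})$. Non-backtracking walks give
  reduced words. Hence $A_1$ is the adjacency operator of a $D$-regular
  forest on $\cM\times\mathbb{F}$ that covers the graph, and $A_k$ is the
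  indicator of the pairs at distance $k$. The normalized traces of $A_k$ and
  $A_kA_1$ are $\delta_{k0}$ and $D\delta_{k1}$. The normalized trace of
  $K\Gamma$ is therefore $1-t\sqrt D/128=-1$.

  Orient each tree toward one of its ends, so that every vertex has one
  parent and $D-1$ children. Say that a pair $(x,x')$ at distance $k$ has
  type $(z,i)$ if $z$ is the highest vertex of its geodesic and $x$ is at
  distance $i$ from $z$. Let $T$ be the indicator of a set of such pairs,
  with at most $\nu$ pairs of each type. For fixed $i$, each of $x$ and $x'$
  determines $z$. The corresponding part of $T$ is thus a direct sum over $z$
  of blocks of Hilbert--Schmidt norm at most $\sqrt\nu$. Summing over $i$,
  \begin{align}
    \label{eq:haagerup}
    \|T\|\le(k+1)\sqrt\nu\le2^k\sqrt\nu.
  \end{align}
  In particular $\|A_1\|\le2\sqrt{D-1}$, so $\|\Gamma-\one\|<1/64$. Taking
  $\nu=D^k$ gives $\|K\|\le\sum_{k\le R}512^k\le\beta$.

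  Now fix $S$ with $|S|\le L$. Let $\xi(m)$ be the expected number of visits
  to $S$, at times $0,\dots,R$, of the simple random walk on the graph
  started at $m$. Let $H:=\{m:\xi(m)>\tau\}$. Since
  $\sum_m\xi(m)=(R+1)|S|$, we have $|H|\le M/\sqrt D$. Let $I_k$ be the
  indicator of the pairs at distance $k$ whose geodesic lies entirely over
  $H$, and let $O_k:=Q_S(A_k-I_k)Q_S$. We estimate the three terms of
  \begin{align}
    \label{eq:three}
    Q_SKQ_S=\sum_{k\le R}(-t)^kO_k-\sum_{k>R}(-t)^kQ_SI_kQ_S
    +\sum_{k\ge0}(-t)^kQ_SI_kQ_S.
  \end{align}

  For the first term, take a pair of type $(z,i)$ counted by $O_k$, with
  $k\le R$. One of its two descending paths from $z$ projects to a walk that
  visits $\cM\setminus H$ and ends in $S$. Distinct paths from $z$ project to
  distinct walks. Among the $D^j$ walks of length $j\le R$ from a given
  vertex, the fraction with this property is at most $\tau$, as one sees by
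  conditioning on the first visit to $\cM\setminus H$. So
  Eq.~\eqref{eq:haagerup} holds with $\nu=2\tau D^k$, and the first term has
  norm at most $\sqrt{2\tau}\beta=1/16$.

  For the second term, the subgraph induced on $H$ has adjacency norm at most
  $2\sqrt D+D|H|/M\le3\sqrt D$. It therefore has at most
  $\sqrt M(3\sqrt D)^j$ walks of length $j$ from any vertex. So
  Eq.~\eqref{eq:haagerup} holds for $I_k$ with $\nu=M(3\sqrt D)^k$, and
  \begin{align*}
    t^k\|I_k\|\le\sqrt M\big(512\sqrt3\,D^{-1/4}\big)^k\le\sqrt M\,D^{-k/8}.
  \end{align*}
  Both series in Eq.~\eqref{eq:three} thus converge in norm, and the second
  term has norm at most $\sqrt M\,D^{-R/8}\le M^{-1/2}\le1/16$.

  The third term is positive semidefinite. Indeed, give a root of each
  component of the forest over $H$ an independent uniform sign. Extend the
  signs by multiplying along each edge by an independent sign of mean $-t$.
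  The covariance matrix of the result is $\sum_k(-t)^kI_k$.

  We conclude that the spectrum of $Q_SKQ_S$ lies in $[-1/8,\beta]$, so that
  $\|\beta\one-Q_SKQ_S\|\le\beta+1/8$. Finally, replace the generators by
  Haar unitaries. Apply the convergence of norms to $A_1$, to $K$, and to the
  finitely many operators $\beta\one-Q_SKQ_S$, and apply the convergence of
  traces to $K\Gamma$. Almost surely, all the claims hold for large $J$.
\end{proof}

With these unitaries, define the channel
\begin{align*}
  \br(m):=\frac1J\Gamma^{1/2}Q_m\Gamma^{1/2}.
\end{align*}
Since $Q_m\Gamma Q_m=Q_m$, the operator $\Gamma^{1/2}$ maps the range of
$Q_m$ isometrically onto the support of $\br(m)$. Under this identification,
the Gram operator of $\br$ is $\Gamma$. Hence $\br$ is isoclinic and
satisfies Theorem~\ref{thm:exponent}(a), with
\begin{align*}
  \|F\|=\Lambda_D:=1+\frac{\sqrt D}{128}
\end{align*}
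for every $M$. To bound its guesswork from below, we split each posterior
into its large and small entries, as Bandeira, Mixon, and
Steinerberger~\cite{BMS24} do for a dense random matrix.

\begin{lmm}[One secret]
  \label{lmm:one}
  The channel $\br$ satisfies $\Phi(\br)\ge L/(64\beta^2)$. For fixed $D$
  with $\log_2D>288$ and for $M\to\infty$, this is at least
  $M^{1-288/\log_2D-o(1)}$.
\end{lmm}

\begin{proof}
  We may assume $L\ge1$. For any measurement $\Pi$, let
  \begin{align*}
    Z_y:=\Gamma^{1/2}\Pi_y\Gamma^{1/2},\qquad
    s_y:=\sum_m\sqrt{\Tr[Q_mZ_y]}.
  \end{align*}
  Then $\sum_yZ_y=\Gamma$, and $\Phi(p,\br,\Pi)=\sum_ys_y^2/(MJ)$ for uniform
  $p$.

  Fix $y$, and let $S$ consist of $L$ letters with the largest values of
  $\Tr[Q_mZ_y]$. For $m\notin S$ we have $\sqrt{\Tr[Q_mZ_y]}\le s_y/L$, so
  $\Tr[(\one-Q_S)Z_y]\le s_y^2/L$. Write
  \begin{align*}
    K=Q_SKQ_S+(\one-Q_S)K+Q_SK(\one-Q_S).
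  \end{align*}
  Lemma~\ref{lmm:witness} and the Cauchy--Schwarz inequality give
  \begin{align*}
    \Tr[KZ_y]\ge-\frac14\Tr Z_y-4\beta s_y\sqrt{\frac{\Tr Z_y}L}
    \ge-\frac12\Tr Z_y-\frac{16\beta^2}Ls_y^2.
  \end{align*}
  Summing over $y$ and using $\Tr\Gamma=MJ$, we get
  \begin{align*}
    -\frac34MJ\ge-\frac12MJ-\frac{16\beta^2}L\sum_ys_y^2,
  \end{align*}
  which is the first claim. The second follows from
  $\beta\le1024M^{72/\log_2D}$ and $R=O(\ln M)$.
\end{proof}

Call a strategy for $\bs^{\otimes n}$ \emph{$k$-local} if the $n$ outputs are
divided into groups of at most $k$, and the measurement is a finite protocol
of local operations and classical communication (LOCC) among the groups.

\begin{thm}[Near-maximal non-additivity]
  \label{thm:collapse}
  For any $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the
  following property. For infinitely many $M$, there is a c-q channel $\bs$
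  on $\cM=\mathbb{Z}_M$, covariant under a unitary representation of the
  cyclic shifts, such that:
  \begin{enumerate}
  \item[(a)] $\Gmm(\bs)\ge M^{1-\varepsilon}$;
  \item[(b)] $\Gmm(\bs^{\otimes n})\le M+C_\varepsilon e^{\varepsilon n}$ for
    every $n$, and hence $E(\bs)\le\varepsilon$;
  \item[(c)] for every $n$ and $k$, any $k$-local strategy needs at least
    $M^{(1-\varepsilon)n/k}/k$ queries on average to guess $n$ independent
    uniform secrets.
  \end{enumerate}
\end{thm}

\begin{proof}
  Choose $D$ as above with $288/\log_2D\le\varepsilon/2$, and let
  $q:=\varepsilon/(2\Lambda_D-2)<1$. Identify the vertex set with
  $\mathbb{Z}_M$ in any way, and define
  \begin{align*}
    \bs(m):=(1-q)|m\rangle\langle m|\oplus
    \bigoplus_{g\in\mathbb{Z}_M}\frac qM\br(m+g).
  \end{align*}
  A shift of $m$ shifts the basis of the first summand and permutes the
  other summands, so $\bs$ is covariant.

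  For (b), Bob first measures which summand each output lies in. Whatever
  the secrets are, the number $j$ of outputs outside the first summand is
  binomial with parameters $n$ and $q$. He reads the other $n-j$ secrets
  directly. Up to known shifts, he is left with the channel
  $\br^{\otimes j}$ and some prior. By Theorem~\ref{thm:exponent}(a), he then
  needs at most $M+2^{19}n\Lambda_D^{j+3}$ queries on average. The mean of
  $\Lambda_D^j$ is $(1+\varepsilon/2)^n\le e^{\varepsilon n/2}$, and
  $n\le(2/\varepsilon)e^{\varepsilon n/2}$. So (b) holds with
  $C_\varepsilon=2^{20}\Lambda_D^3/\varepsilon$.

  Part (a) follows from (c) with $n=k=1$, so it remains to prove (c). By the
  Cauchy--Schwarz inequality, the function $z\mapsto(\sum_m\sqrt{z_m})^2$ is
  superadditive on non-negative vectors. A measurement for $\bs$ compresses
  to a measurement on each summand. Hence, by Lemma~\ref{lmm:one},
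  \begin{align*}
    \Phi(\bs)\ge q\,\Phi(\br)\ge(1+\ln M)M^{1-\varepsilon}
  \end{align*}
  for all large $M$. Moreover $\Phi(\bs^{\otimes j})\ge\Phi(\bs)$ for any
  $j\ge1$. To see this, expand the square in the definition of $\Phi$ and
  drop the cross terms between different values of $(m_2,\dots,m_j)$. Each
  fixed value induces a measurement on the first output.

  Consider now a $k$-local strategy with $\ell\ge n/k$ groups. For a positive
  semidefinite operator $P$ on a group of $j$ outputs, let
  \begin{align*}
    \varphi(P):=M^{-j}\Big(\sum_{\mathbf{m}\in\cM^j}
    \sqrt{\Tr[\bs^{\otimes j}(\mathbf{m})P]}\Big)^2.
  \end{align*}
  Let $\hat\varphi(P)\le\varphi(P)$ be the infimum of $\sum_y\varphi(P_y)$
  over finite decompositions of $P$ into positive semidefinite operators.
  Then $\hat\varphi$ is subadditive, and
  $\hat\varphi(\one)=\Phi(\bs^{\otimes j})$.

  Each node of the protocol tree has a product effect
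  $P_1\otimes\dots\otimes P_\ell$, and its children are obtained by
  decomposing one factor. The sum of $\prod_i\hat\varphi(P_i)$ over the
  children is thus at least its value at the node. For the uniform prior $p$
  and the measurement $\Pi$ given by the leaves, it follows that
  \begin{align*}
    \Phi(p,\bs^{\otimes n},\Pi)=\sum_{\text{leaves}}\prod_i\varphi(P_i)
    \ge\Phi(\bs)^\ell\ge(1+\ln M)^\ell M^{(1-\varepsilon)n/k}.
  \end{align*}
  Since $(1+\ln M)^\ell\ge(1+n\ln M)/k$, Ar\i kan's lower bound for the
  measurement $\Pi$ gives (c).
\end{proof}

For these channels, $2M$ queries suffice on average for every
$n\le\varepsilon^{-1}\ln(M/C_\varepsilon)$. The proof also shows that
$\frac1k\ln\Phi(\bs^{\otimes k})\ge\frac{1-\varepsilon}k\ln M$. Hence, for no
fixed $k$ does the $k$-letter version of the upper bound of
Ref.~\cite{HKDW22} approximate the exponent within a constant factor on all
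channels.

\section{Conclusion and outlooks}
\label{sec:conclusion}

We determined the adversarial guessing exponent of pure-state and isoclinic
channels with $\|\Gamma-\one\|\le1/64$. It is the logarithm of the spectral
radius of the fidelity matrix, and Alice attains it with independent secrets.
For pure-state and isoclinic channels with any invertible $\Gamma$, the same
quantity gives the exponent up to a factor that depends only on the condition
number. We also showed that the guesswork of one secret says almost nothing
about that of many, even under a transitive symmetry. A security argument
based on guesswork must therefore treat independent keys jointly whenever the
attacker can measure them jointly.

The exponent of a general channel remains open. The tetrahedral example shows
that a general formula cannot be $\ln\|F\|$. We have not optimized the
constant $1/64$, and we do not know the largest value that can replace it.
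For $\|F\|>2$, our exact formula concerns Alice's best prior and does not
cover an arbitrary fixed one. Finally, the channels of
Theorem~\ref{thm:collapse} have mixed states, and our proof gives no bound on
their dimension. It would be useful to have explicit examples on
$O(\ln M)$ qubits, together with efficient circuits for the measurements.

\begin{thebibliography}{99}

\bibitem{Mas94} J.~L. Massey, Guessing and entropy, Proc. IEEE Int. Symp.
  Inf. Theory (1994), 204.

\bibitem{Ari96} E.~Ar\i kan, An inequality on guessing and its application to
  sequential decoding, IEEE Trans. Inf. Theory \textbf{42}, 99 (1996).

\bibitem{CCWF15} W.~Chen, Y.~Cao, H.~Wang, and Y.~Feng, Minimum guesswork
  discrimination between quantum states, arXiv:1410.5180.

\bibitem{HKDW22} E.~P. Hanson, V.~Katariya, N.~Datta, and M.~M. Wilde,
  Guesswork with quantum side information, IEEE Trans. Inf. Theory
  \textbf{68}, 322 (2022), arXiv:2001.03598.

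\bibitem{DBK22} M.~Dall'Arno, F.~Buscemi, and T.~Koshiba, Guesswork of a
  quantum ensemble, arXiv:2012.09350.

\bibitem{DBK21} M.~Dall'Arno, F.~Buscemi, and T.~Koshiba, Computing the
  quantum guesswork: a quadratic assignment problem, arXiv:2112.01666.

\bibitem{Dal23} M.~Dall'Arno, On the measurement attaining the quantum
  guesswork, arXiv:2302.06783.

\bibitem{AND23} B.~Avirmed, K.~Niinomi, and M.~Dall'Arno, Adversarial
  guesswork with quantum side information, arXiv:2306.12633.

\bibitem{PBR12} M.~F. Pusey, J.~Barrett, and T.~Rudolph, On the reality of
  the quantum state, Nature Phys. \textbf{8}, 475 (2012).

\bibitem{YC18} Q.~Yue and E.~Chitambar, The zero-error entanglement cost is
  highly non-additive, arXiv:1808.10516.

\bibitem{Wil17} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd ed.,
  Cambridge University Press (2017).

\bibitem{DGL26} M.~Dalai, F.~Girardi, and L.~Lami, Zero-error list decoding
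  for classical-quantum channels, arXiv:2601.09786.

\bibitem{BORWZ20} R.~Balan, K.~A. Okoudjou, M.~Rawson, Y.~Wang, and R.~Zhang,
  Optimal $\ell^1$ rank one matrix decompositions, arXiv:2002.00879.

\bibitem{BMS24} A.~S. Bandeira, D.~G. Mixon, and S.~Steinerberger, A lower
  bound for the Balan--Jiang matrix problem, arXiv:2405.06154.

\bibitem{Hur91} A.~Hurwitz, \"Uber den Vergleich des arithmetischen und des
  geometrischen Mittels, J. Reine Angew. Math. \textbf{108}, 266 (1891).

\bibitem{Put93} M.~Putinar, Positive polynomials on compact semi-algebraic
  sets, Indiana Univ. Math. J. \textbf{42}, 969 (1993).

\bibitem{BCPT05} E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo, On factor
  width and symmetric H-matrices, Linear Algebra Appl. \textbf{405}, 239
  (2005).

\bibitem{DLT02} D.~P. DiVincenzo, D.~W. Leung, and B.~M. Terhal, Quantum data
  hiding, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002).

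\bibitem{LPS88} A.~Lubotzky, R.~Phillips, and P.~Sarnak, Ramanujan graphs,
  Combinatorica \textbf{8}, 261 (1988).

\bibitem{CM14} B.~Collins and C.~Male, The strong asymptotic freeness of Haar
  and deterministic matrices, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{47}, 147
  (2014), arXiv:1105.4345.

\bibitem{Haa79} U.~Haagerup, An example of a non nuclear $C^*$-algebra, which
  has the metric approximation property, Invent. Math. \textbf{50}, 279
  (1979).

\bibitem{CMM09} M.~Charikar, K.~Makarychev, and Y.~Makarychev, Integrality
  gaps for Sherali--Adams relaxations, Proc. 41st ACM Symp. Theory of
  Computing (2009), 283.

\end{thebibliography}

\end{document}
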